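\documentclass[11pt]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\def\ker{{\sf Ker}}
\def\cl{{\sf cl}}
\def\Cinf{\mathcal{C}^\infty}
\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\D{\mathbb{D}}
\def\Dbar{\overline{\mathbb{D}}}
\def\F{\mathcal{F}}
\def\Lp{\mathcal{L}^p}
\def\gp{\mathfrak{p}}
\def\gq{\mathfrak{q}}
\def\gm{\mathfrak{m}}
\newcommand{\del}{\partial}
\newcommand{\pf}{\noindent Proof: }
\newcommand{\eop}{\hspace*{\fill}$\square$\medskip}

\begin{document}

\title[Canonical Controller]{The Canonical Controller in General Signal Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines the faithful signal spaces in which the theorem of Willems-Trentelman and Shankar on achievable behaviours holds, for linear partial differential or difference equations with constant coefficients. Here a subsystem of a projected behaviour means its intersection with a system. The theorem, known for injective cogenerators, holds for all systems in a faithful space if and only if every ideal primary to an associated prime of the space is Willems closed. In particular it holds in every module over the Weyl algebra. In $\ell^p(\N^n)$, and in the space of functions on $\R^n$ with all derivatives in $L^p$, it holds for all systems exactly when $p<\infty$ and $(n-1)p\leqslant 2n$. For the Maxwell equations it holds for every $1\leqslant p\leqslant\infty$.
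\end{abstract}

\maketitle

{\tiny \hspace{7mm} Keywords: Achievable behaviours; Willems closure; Summable signals; Maxwell equations.}

{\tiny \hspace{7mm} Mathematics Subject Classification: 93B25, 93C20, 35E20}

\section{introduction}

This paper removes from the main theorem of Shankar \cite{sh} both of its hypotheses on the signal space, that it be injective and that it be a cogenerator. It replaces them by a condition which, for faithful spaces, is necessary as well as sufficient, and it decides this condition for several standard families of spaces.

A behaviour is the set of trajectories allowed by a collection of laws. Its variables are divided into those to be controlled, $w$, and those on which a controller may impose further laws, $c$. No controller can create a trajectory of $w$, and none can remove a trajectory of $w$ that is compatible with $c=0$. The question is whether these are the only obstructions. The answer depends on what a trajectory is allowed to be, and the signals of engineering are often required to be bounded, or summable, or to vanish outside a given set.

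Willems-Trentelman \cite{wt} show that there is no other obstruction for smooth solutions of ordinary differential equations. Van der Schaft \cite{sc} constructs a canonical controller for very general systems; it is a set of trajectories, and need not be defined by laws. Multidimensional systems are treated by Rocha \cite{ro}, and \cite[Theorem 2.1]{sh} proves, for every injective cogenerator, that each subsystem between the two bounds is achieved by a unique controller between the corresponding bounds on $c$. Related and later work concerns regular interconnection \cite{jw,np}, networks \cite{st}, and regular feedback \cite{bo}. With regard to the signal space, the theorem of \cite{sh} is the most general that we know of.

Section 2 gives a sufficient condition on a single system, in an arbitrary signal space, for the conclusion of that theorem. When the system is described by all its laws, the condition is also necessary for the conclusion to survive the addition of one free variable, shared by $w$ and $c$ (Theorem 2.1). This yields the characterisation of signal spaces stated in the abstract (Theorem 2.2). Every space of distributions stable under differentiation and multiplication by polynomials qualifies (Theorem 2.3). Section 3 shows that for $p$-summable signals, on $\R^n$ as well as on $\N^n$, the theorem holds for all systems precisely when $p<\infty$ and $(n-1)p\leqslant 2n$ (Theorem 3.1). Outside this range there is a system between the two bounds which no controller achieves.

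The condition that appears here has been studied in algebra for other purposes. It is the torsion condition in Kearnes' description of relatively congruence modular quasivarieties of modules \cite{ke}, and is akin to the QF-$3'$ condition \cite{bi}. The exponent $2n/(n-1)$ is familiar from uniqueness theorems for the Fourier transform on $\R^n$ \cite{an,ho}. On $\N^n$, the uniqueness theorem that we need is, for $p=2$, equivalent to the Douglas-Paulsen conjecture, recently settled in \cite{dp}. As we need it up to the critical exponent, we give a separate proof.

The paper ends with the electro-magnetic field. Although the theorem fails for some systems on $\R^4$ once $p>8/3$, the criterion for a single system shows that it holds for the Maxwell equations for every $p$.

\section{achievable subsystems in an arbitrary signal space}

Let $A=\C[z_1,\ldots,z_n]$. A signal space is any $A$-module $\F$. In the examples, $z_j$ is the derivative $\del_j$ on $\R^n$, or the shift $(\sigma_jf)(\alpha)=f(\alpha+e_j)$ on $\N^n$, where $\N=\{0,1,\ldots\}$. The space is faithful if no nonzero element of $A$ annihilates all of it. Its associated primes are the prime ideals that are annihilators of elements of $\F$.

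A law $y\in A^k$ acts on $f\in\F^k$ by $yf=\sum y_if_i$. A submodule $Q\subset A^k$ defines the system $\ker_\F(Q)=\{f \mid yf=0 \text{ for all } y\in Q\}$. The Willems closure $\overline Q$ is the module of all the laws satisfied by $\ker_\F(Q)$, and $Q$ is closed if $Q=\overline Q$ (see \cite{sst}). Every system is defined by a closed submodule.

Let $B=\ker_\F(P)\subset\F^{k_w+k_c}$. As in \cite{sh}, $\pi_w,\pi_c$ are the projections to, and $\iota_w,\iota_c$ the inclusions of, the two groups of coordinates, both for signals and for laws. Thus
\[
\iota_w^{-1}(B)=\{f_w \mid (f_w,0)\in B\}=\ker_\F(\pi_w(P)).
\]
The projections of $B$ need not be systems. By a {\em subsystem} of a set $X\subset\F^k$ we therefore mean a set $X\cap\ker_\F(N)$; this is the usual notion when $X$ is a system. A {\em controller} is a subsystem $C=\pi_c(B)\cap\ker_\F(M)$ of $\pi_c(B)$, and $M$ is a module of laws for it. It {\em achieves} the set of those $f_w$ for which $(f_w,f_c)\in B$ for some $f_c\in C$. The canonical controller \cite{sc} of $B'\subset\pi_w(B)$ is the set
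\[
C_{can}(B')=\{f_c \mid (f_w,f_c)\in B \text{ for some } f_w\in B'\},
\]
which may or may not be a controller in our sense.
\medskip

\noindent Definition: The system $B$ has the {\em achievability property} if each subsystem $B'$ of $\pi_w(B)$ with $\iota_w^{-1}(B)\subset B'$ is achieved by a controller $C$ with $\iota_c^{-1}(B)\subset C$.
\medskip

Uniqueness of this controller is automatic, by the following elementary lemma (compare \cite{sc}).

\begin{lemma}
If a controller $C$ achieves $B'$, then $\iota_w^{-1}(B)\subset B'$ and $C\subset C_{can}(B')$. If also $\iota_c^{-1}(B)\subset C$, then $C=C_{can}(B')$.
\end{lemma}
\pf The first inclusion holds because $0\in C$, and the second because $C\subset\pi_c(B)$. Let $(f_w,f_c)\in B$ with $f_w\in B'$. There is an $f_c'\in C$ with $(f_w,f_c')\in B$, and then $f_c-f_c'\in\iota_c^{-1}(B)$. This gives the last statement. \eop

Thus \cite[Theorem 2.1]{sh} says that all systems in an injective cogenerator have the achievability property. Some hypothesis on $\F$ is needed.
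\medskip

\noindent Example 2.1: Let $\F$ be the space of smooth functions on $\R$ which are bounded along with all their derivatives. Let $B$ be given by $c_1=w_1''$, $c_2=w_2$. Then $\pi_w(B)=\F^2$, and $\iota_w^{-1}(B)$ consists of the pairs (constant, $0$). The system $B'$ given by $w_2=w_1'$ lies between them. A controller achieving $B'$ must contain $(f'',f')$ for all $f\in\F$, so that its laws are multiples of $c_1-c_2'=0$. It therefore admits $c=(0,1)$, and with it $w=(0,1)$, which is not in $B'$. Hence no controller achieves $B'$.
\medskip

For $Q\subset A^k$ and $y\in A^k$, let $(Q:y)$ be the ideal $\{a\in A \mid ay\in Q\}$. If $f\in\ker_\F(Q)$, then $yf\in\ker_\F(Q:y)$. So $\ker_\F(Q:y)=0$ implies $y\in\overline Q$. We ask that every element of the closure arise in this way.
\medskip

\noindent Definition: $Q$ is {\em adequate} for $\F$ if $\ker_\F(Q:y)=0$ for every $y\in\overline Q$.
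\medskip

A closed submodule is adequate. For $N\subset A^{k_w}$, we use the module of \cite[Proposition 2.3]{sh},
\[
\Phi(N)=\{q\in A^{k_c} \mid (y,q)\in P \text{ for some } y\in N\}.
\]

\begin{proposition}
Suppose that $\pi_w(P)$ is adequate, and that $\iota_w^{-1}(B)\subset\ker_\F(N)$. Then for $(f_w,f_c)\in B$, we have $f_w\in\ker_\F(N)$ if and only if $f_c\in\ker_\F(\Phi(N))$.
\end{proposition}
\pf If $(y,q)\in P$, then $qf_c=-yf_w$. This proves `only if'. Conversely, let $f_c\in\ker_\F(\Phi(N))$ and $y\in N$. For $a\in(\pi_w(P):y)$, choose $q$ with $(ay,q)\in P$. Then $q\in\Phi(N)$, and so $a(yf_w)=-qf_c=0$. Thus $yf_w$ lies in $\ker_\F(\pi_w(P):y)$. This kernel is $0$, because $y\in\overline{\pi_w(P)}$ by the hypothesis on $N$. \eop

For the converse, adjoin one free variable to both groups, and set
\[
B^+=\{((f_w,g),(f_c,g)) \mid (f_w,f_c)\in B,\ g\in\F\}\subset\F^{(k_w+1)+(k_c+1)}.
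\]
For $y\in\overline{\pi_w(P)}$, the set $B_y=\{(f_w,yf_w) \mid f_w\in\pi_w(B)\}$ is a subsystem of $\pi_w(B^+)=\pi_w(B)\times\F$, and it contains $\iota_w^{-1}(B^+)=\iota_w^{-1}(B)\times 0$.

\begin{proposition}
Let $P$ be closed, and $y\in\overline{\pi_w(P)}$. If $B_y$ is achieved by a controller for $B^+$ containing $\iota_c^{-1}(B^+)$, then $\ker_\F(\pi_w(P):y)=0$.
\end{proposition}
\pf By Lemma 2.1, the controller contains $(f_c,yf_w)$ for every $(f_w,f_c)\in B$. If $(q,a)\in A^{k_c+1}$ is one of its laws, then $ayf_w+qf_c=0$ on $B$. As $P$ is closed, $(ay,q)\in P$, and hence $a\in(\pi_w(P):y)$.

Now let $g\in\ker_\F(\pi_w(P):y)$. Then $(0,g)\in\pi_c(B^+)$ satisfies every law of the controller. As $((0,g),(0,g))\in B^+$, it follows that $(0,g)\in B_y$, that is, $g=0$. \eop

\begin{theorem}
Let $\F$ be any signal space, and $B=\ker_\F(P)$.

(i) If $\pi_w(P)$ is adequate, then $B$ has the achievability property. If $B'=\pi_w(B)\cap\ker_\F(N)$ contains $\iota_w^{-1}(B)$, then exactly one controller containing $\iota_c^{-1}(B)$ achieves it. This controller is $C_{can}(B')$, it is defined by the laws $\Phi(N)$, and it contains every controller that achieves $B'$.

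(ii) If $P$ is the module of all the laws of $B$, then $B^+$ has the achievability property if and only if $\pi_w(P)$ is adequate.
\end{theorem}
\pf (i) By Proposition 2.1, the controller with laws $\Phi(N)$ achieves $B'$. It contains $\iota_c^{-1}(B)$, as we see by taking $f_w=0$. The rest is Lemma 2.1.

(ii) Necessity is Proposition 2.2. For sufficiency, $B^+$ is defined by $P$ together with the law equating the two new variables. The projection of this module is $\pi_w(P)\oplus A$. Its closure is $\overline{\pi_w(P)}\oplus A$, and $(\pi_w(P)\oplus A:(y,a))=(\pi_w(P):y)$. It is therefore adequate, and (i) applies. \eop

\begin{corollary}
If $\pi_w(P)$ and $\pi_c(P)$ are both adequate, then $C_{can}$ is an order isomorphism from the subsystems of $\pi_w(B)$ containing $\iota_w^{-1}(B)$ to the subsystems of $\pi_c(B)$ containing $\iota_c^{-1}(B)$.
\end{corollary}
\pf Exchanging $w$ and $c$ gives an order preserving map in the opposite direction, which sends a controller to the set it achieves. By the theorem, each of the two maps is a left inverse of the other. \eop

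\noindent Remark 2.1: In part (ii), $B^+$ cannot be replaced by $B$. The system of Example 2.1 is $B^+$ for the system $c=w''$. The latter does have the achievability property: a subsystem of $\F$ containing the constants is given by a law $q(\frac{d}{dt})w'=0$, and is achieved by $q(\frac{d}{dt})c=0$.
\medskip

We can now characterise the signal spaces. The last condition below involves scalar equations only.

\begin{theorem}
For a faithful signal space $\F$, the following are equivalent.

(a) Every system $B$ has the achievability property.

(b) For every $B$, every system $B'$ with $\iota_w^{-1}(B)\subset B'\subset\pi_w(B)$ is achieved by some controller.

(c) For every $k$, every submodule of $A^k$ is adequate.

(d) For every associated prime $\gp$ of $\F$, every $\gp$-primary ideal is closed.

\noindent The implications (d) $\Leftrightarrow$ (c) $\Rightarrow$ (a) $\Rightarrow$ (b) hold for every $\F$.
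\end{theorem}
\pf Theorem 2.1 gives (c) $\Rightarrow$ (a), and (a) $\Rightarrow$ (b) is clear.

(b) $\Rightarrow$ (c): Let $Q\subset A^k$ be generated by the rows of a matrix $Q(z)$. Let $P$ be generated by the rows of $(Q(z),-I)$, so that $B=\{(f,Q(z)f) \mid f\in\F^k\}$ and $\pi_w(P)=Q$. If $(y,q)$ is a law of $B$, then $y+qQ(z)=0$ by faithfulness; hence $P$ is closed. Each $B_y$ is a system, since $\pi_w(B)=\F^k$. Every controller contains $\iota_c^{-1}(B^+)=0$. Proposition 2.2 now shows that $Q$ is adequate.

(c) $\Rightarrow$ (d): Let $\gq$ be $\gp$-primary and $y\notin\gq$. Then $(\gq:y)\subset\gp$, so $\ker_\F(\gq:y)\neq0$, and $y\notin\overline\gq$.

(d) $\Rightarrow$ (c): Suppose that $\ker_\F(Q:y)\neq0$; we must show that $y\notin\overline Q$. An associated prime $\gp$ of this kernel is an associated prime of $\F$ containing $(Q:y)$. So $y$ is nonzero in $(A^k/Q)_\gp$. Let $t_1,\ldots,t_d$ be a regular system of parameters of $A_\gp$, and $A_j=A_\gp/(t_1^j,\ldots,t_d^j)$. By Krull's intersection theorem, $y$ is nonzero in $(A^k/Q)\otimes_A A_j$ for some $j$. The local ring $A_j$ is Artinian and Gorenstein, hence an injective cogenerator over itself. So there is an $A$-linear map $\phi:A^k/Q\to A_j$ with $\phi(y)\neq0$.

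The kernel $\gq$ of $A\to A_j$ is $\gp$-primary. After multiplying $\phi$ by an element of $A\setminus\gp$, we may assume that it takes values in $A/\gq$. As $\gq$ is closed, there is a $g\in\ker_\F(\gq)$ with $\phi(y)g\neq0$. Then $(\phi(e_1)g,\ldots,\phi(e_k)g)$ lies in $\ker_\F(Q)$, and does not satisfy $y$. \eop

\begin{corollary}
Every system has the achievability property if $\F$ is injective, or if $\F$ is torsion free.
\end{corollary}
\pf If $\F$ is injective and $0\neq g\in\ker_\F(Q:y)$, then $y\mapsto g$ extends to a map $A^k/Q\to\F$, and so $y\notin\overline Q$. This is (c). If $\F\neq0$ is torsion free, then (d) asks only that the ideal $0$ be closed, which it is. \eop

The next theorem needs neither property. The idea of its proof comes from Kashiwara's lemma on $D$-modules, as used by Lyubeznik \cite{ly}.

\begin{theorem}
Suppose that $\F$ is a module over the Weyl algebra, that is, there are commuting $\C$-linear maps $x_1,\ldots,x_n$ on $\F$ with $z_ix_j-x_jz_i=\delta_{ij}$. Then every system in $\F$ has the achievability property.
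\end{theorem}
\pf We verify (c). Suppose that $\ker_\F(Q:y)\neq0$, and choose $g$ in it with prime annihilator $\gp$. Renumber the variables so that $z_1,\ldots,z_d$ is a transcendence basis of $A/\gp$, and write $z''$ and $x''$ for the variables of index greater than $d$. Let $A'=\C[z_1,\ldots,z_d]$, let $K$ be its field of fractions, and $L$ an algebraic closure of $K$. Then $L\otimes_{A'}\F$ is a module over $L[z'']=L\otimes_{A'}A$. The operators $x''$ also act on it, because they commute with $A'$.

The submodule $L\otimes_{A'}Ag\simeq L\otimes_{A'}A/\gp$ is nonzero and finite dimensional over $L$. So it contains an $e\neq0$ with $z_je=\lambda_je$, $\lambda_j\in L$, for all $j>d$; moreover $\gp e=0$. For a polynomial $r$ over $L$, the commutation relations give
\[
(z_j-\lambda_j)\,r(x'')e=\frac{\del r}{\del x_j}(x'')e, \qquad j>d.
\]
Differentiating $r$ down to a constant shows that $r(x'')e\neq0$ if $r\neq0$. Thus $L[x'']e$ is the module of polynomials under differentiation, which is an injective $L[z'']$-module (Macaulay's inverse system). As $L[z'']$ is flat over $A$, it is also an injective $A$-module. Since $(Q:y)\subset\gp$, the assignment $y\mapsto e$ extends to an $A$-linear map $A^k/Q\to L\otimes_{A'}\F$.

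As an $A$-module, $L\otimes_{A'}\F$ is a direct sum of copies of $K\otimes_{A'}\F$. Projecting to a suitable summand, we obtain a solution $f/s$ of $Q$ in $K\otimes_{A'}\F$, with $f\in\F^k$ and $0\neq s\in A'$, such that no nonzero element of $A'$ annihilates $yf$. As $Q$ is finitely generated, $s'f\in\ker_\F(Q)$ for some nonzero $s'\in A'$. Since $y(s'f)\neq0$, we have $y\notin\overline Q$. \eop

\noindent Example 2.2: The theorem covers every space of distributions, on any open subset of $\R^n$, which is stable under differentiation and multiplication by the coordinates. Instances are $\mathcal S'$, $\mathcal S$, $\mathcal E'$, $\mathcal D$, the smooth functions with all derivatives of polynomial growth, and the elements of any of these spaces, or of $\mathcal D'$, that are supported in a given closed set. On $\N^n$, the operators $(x_jf)(\alpha)=\alpha_jf(\alpha-e_j)$ show that it covers the sequences of polynomial growth, and those of rapid decay.
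\medskip

\noindent Remark 2.2: Outside injective spaces, one cannot ask that the set $\pi_c(B)\cap\ker_\F(M)$ always be a system. For the system $c=(a_1w,\ldots,a_\ell w)$, the only controller that achieves $\F$ is $\pi_c(B)$. If $\F$ is faithful, the laws of this set are the relations between the $a_i$. That it be a system for all $a_1,\ldots,a_\ell$ is then Baer's criterion for injectivity.
\medskip

\noindent Remark 2.3: The proofs of Theorem 2.1, and of the equivalence of (a), (b) and (c), are valid for left modules over any left Noetherian ring. They thus apply to equations with polynomial coefficients, and also to a space which is not faithful, once $A$ is replaced by its quotient by the annihilator of the space.

\section{achievable subsystems of summable signals}

For $1\leqslant p\leqslant\infty$, let $\Lp$ be the space of smooth functions on $\R^n$ with derivatives of all orders $\geqslant 0$ in $L^p$, and let $\ell^p=\ell^p(\N^n)$. These spaces are faithful, and they increase with $p$. We decide condition (d) for them, using the following classical facts.
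\smallskip

(F1) A compactly supported distribution of order at most $m$ annihilates every smooth function whose derivatives of order at most $m$ vanish on its support \cite[Theorem 2.3.3]{ho}.

(F2) If $\int_{|x|<R}|f|^2=o(R^d)$, and if in an open set the Fourier transform $\hat f$ is supported on a submanifold of codimension $d$, then $\hat f$ vanishes in that open set \cite[Theorem 7.1.27]{ho}.

(F3) $\mathcal S'(\R^N)$ is an injective module over the polynomials acting by multiplication. This is the Fourier transform of the theorem of Malgrange recalled in \cite[Theorem 1.1]{sst}.

(F4) A smooth function of $(x,t_1,\ldots,t_n)$ that is even in each $t_j$ is a smooth function of $(x,t_1^2,\ldots,t_n^2)$ \cite{wh}.

(F5) If $X,Y$ are compact semialgebraic sets, then a distribution supported in $X\cup Y$ is the sum of one supported in $X$ and one supported in $Y$. This is {\L}ojasiewicz's theorem on regularly situated sets \cite[Chapters I and VII]{ma}.

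(F6) The Fourier transform of a smooth compactly supported density on a hypersurface of $\R^n$ with nonvanishing Gaussian curvature is $O(|x|^{-(n-1)/2})$ \cite{li}.
\smallskip

Most of the work concerns $\ell^p$, which has many associated primes for every $p$. Let $\D$ be the open unit disc, and $\T$ its boundary, with angular coordinate $\theta$. The moment sequence of a compactly supported distribution $u$ on $\C^n$ is $f(\alpha)=u(z^\alpha)$, $\alpha\in\N^n$. The moment sequence of $au$, for $a\in A$, is then $af$.

\begin{lemma}
A sequence $f$ of polynomial growth is the moment sequence of a distribution $u$, supported in $\Dbar^n$, such that $au=0$ whenever $af=0$.
\end{lemma}
\pf For $0\leqslant j\leqslant n$, let $X_j$ be the space of families $(u_\beta)$, $\beta\in\N^{n-j}$, of distributions on $\C^j$ supported in $\Dbar^j$, which satisfy $|u_\beta(\phi)|\leqslant C(1+|\beta|)^m\|\phi\|_{C^m}$ for some $C,m$ and all test functions $\phi$. It is an $A$-module, in which $z_1,\ldots,z_j$ act by multiplication, and the other variables by shifting $\beta$. We must find an $A$-linear section of the moment map $X_n\to X_0$.

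We first show that $X_n$ is injective. Let $\Sigma\subset\C^n\times\R^n$ be the product of spheres defined by the polynomials $s_j=|z_j|^2+t_j^2-1$. Their differentials are independent on $\Sigma$, so the submodule of $\mathcal S'(\R^{3n})$ which they annihilate is the dual of $\Cinf(\Sigma)$. By (F3) it is injective over $\C[z,\bar z,t]/(s_1,\ldots,s_n)$. This ring is free over $A$, so the submodule is injective over $A$. The same then holds for its direct summand of elements invariant under all the sign changes of the $t_j$.

By (F4), the invariant smooth functions on $\Sigma$ are exactly the functions $\phi(z)$, $\phi\in\Cinf(\C^n)$. By the open mapping theorem, the summand is therefore isomorphic to the module of compactly supported distributions on $\C^n$ that annihilate every $\phi$ vanishing on $\Dbar^n$. Such a $\phi$ vanishes on $\Dbar^n$ with all its derivatives, so by (F1) this module is $X_n$.

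Next, for $j\geqslant1$, consider the complex of $A$-modules
\[
0\to X_j\xrightarrow{\ \del/\del\bar z_j\ }X_j\xrightarrow{\ \mu\ }X_{j-1}\to0,
\qquad (\mu u)_{(l,\beta)}(\phi)=u_\beta(\phi\otimes z_j^l).
\]
Cutting off $z_j^l$ outside $|z_j|\leqslant1+1/(l+1)$ shows that $\mu u$ satisfies the required bounds. The map $\mu$ is onto, a preimage of $v$ being $u_\beta=\sum_l v_{(l,\beta)}\otimes e^{-il\theta}d\theta/2\pi$. Convolution with $1/(\pi z_j)$ in the $j$-th variable inverts $\del/\del\bar z_j$ on compactly supported distributions, so the first map is injective. In $|z_j|>1$, the convolution of $u_\beta$ equals $\pi^{-1}\sum_l(\mu u)_{(l,\beta)}z_j^{-l-1}$. So if $\mu u=0$, these convolutions are supported in $\Dbar^j$, and they satisfy the bounds because $1/z_j$ is locally integrable. The complex is thus exact.

If $X_j$ is injective, this sequence splits, so that $\mu$ has a section and $X_{j-1}$ is injective. Descending induction on $j$ completes the proof. \eop

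For nonempty $J\subset\{1,\ldots,n\}$, write $x_J$ for the projection of $x\in\C^n$ to $\C^J$, and $V_J$ for the Zariski closure of the projection of a variety $V$. Topological closure is denoted by $\cl$.

\begin{lemma}
Let $\gp$ be a prime ideal whose variety $V$ does not meet $\D^n$. Then there is an $h\in A\setminus\gp$, and for each $J$ a semialgebraic set $G_J\subset\T^J$ and a polynomial $h_J\in\C[z_J]\setminus\gp$, with the following properties.

(i) $G_J$ is an open subset of $V_J\cap\Dbar^J$. Near each of its points, it is the zero set in $\T^J$ of a smooth real function $\rho$ with $\del\rho/\del\theta_j>0$ for all $j\in J$.

(ii) $h_J$ vanishes on $\cl(G_J)\setminus G_J$.

(iii) If $x\in V\cap\Dbar^n$ and $h(x)\neq0$, then $x_J\in G_J$ for some $J$.
\end{lemma}
\pf Borrowing a term from \cite{ams}, call $J$ toral if $V_J\cap\T^J$ is Zariski dense in $V_J$. In that case $V_J\cap(\C^*)^J$ is stable under the reflection $(z_j)\mapsto(1/\bar z_j)$. Indeed, if $a$ vanishes on $V_J$, then the Laurent polynomial $\overline{a(1/\bar z)}$ vanishes on $V_J\cap\T^J$.

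If $J$ is toral and $V_J$ is a hypersurface, with irreducible equation $a$, let $G_J$ be the set of points of $V_J\cap\T^J$ at which $(z_j\,\del a/\del z_j)_{j\in J}$ is a nonzero complex multiple of a vector with positive entries. Otherwise let $G_J$ be empty. Put $h_J=\prod_{j\in J}\del a/\del z_j$ if $G_J$ is nonempty, and $h_J=1$ if it is empty. Then $h_J$ does not vanish identically on $V_J$, so $h_J\notin\gp$. Property (ii) holds because a nonzero limit of positive ratios is positive.

To prove (i), let $y\in G_J$, say with $1\in J$, and use the coordinates $z_j=y_je^{i\zeta_j}$. Near $\zeta=0$, $V_J$ is a holomorphic graph $\zeta_1=\gamma(\zeta')$, with all $\del_j\gamma(0)<0$. The reflection is $\zeta\mapsto\bar\zeta$, so $\gamma$ is real at real points. Hence
\[
{\rm Im}\,\gamma(\xi+i\eta)=\sum_{j\neq1}\eta_j\int_0^1{\rm Re}\,\del_j\gamma(\xi+it\eta)\,dt .
\]
In $\Dbar^J$ all the ${\rm Im}\,\zeta_j$ are nonnegative, whereas the integrals are negative. So near $y$, the set $V_J\cap\Dbar^J$ consists of the real points of the graph. These lie in $G_J$, and we take $\rho=\zeta_1-\gamma(\zeta')$ for real $\zeta$.

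For (iii), use the irreducibility of $V$ and generic smoothness to choose $h\notin\gp$ such that the following hold at every $x\in V$ with $h(x)\neq0$, for all $J$: the varieties $V$ and $V_J$ are smooth at $x$ and $x_J$, the projection is surjective on their tangent spaces, and $x_J\notin\T^J$ unless $J$ is toral.

Let such an $x$ lie in $\Dbar^n$. The set $I=\{j \mid |x_j|=1\}$ is nonempty and toral. The space $T=\{(\xi_j/x_j)_{j\in I} \mid \xi\in T_xV\}$ is the tangent space of $V_I$ in logarithmic coordinates. By the reflection, it is the complexification of $T_\R=T\cap\R^I$. No vector in $T_\R$ has all its entries negative, for a curve in $V$ with the corresponding tangent would enter $\D^n$. By separation of convex sets, there is a nonzero $\nu\in T_\R^\perp$ with nonnegative entries. Choose it with minimal support $J$.

Every $\nu'\in T_\R^\perp$ supported in $J$ is a multiple of $\nu$, as otherwise some $\nu+t\nu'$ would be nonzero and nonnegative, with smaller support. So the projection of $T$ to $\C^J$, which is the tangent space of $V_J$, is the hyperplane with normal $\nu$. Thus $V_J$ is a hypersurface, $J$ is toral, and $x_J\in G_J$. \eop

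We now consider sequences that satisfy
\begin{equation}\label{small}
\sum_{|\alpha|\leqslant R}|f(\alpha)|^2=o(R), \qquad R\to\infty .
\end{equation}
They have polynomial growth. The condition is preserved by the action of $A$, and by fixing some of the coordinates of $\alpha$. The next lemma adapts (F2) to an orthant.

\begin{lemma}
Let $v$ be a distribution on $\T^k$, let $u$ be a distribution on $\C^k$ supported in $\Dbar^k$, and let $y\in\T^k$ lie outside the support of $u$. Suppose that near $y$, $v$ is supported in the zero set of a smooth real function $\rho$ with all $\del\rho/\del\theta_j>0$. If $f(\alpha)=v(z^\alpha)+u(z^\alpha)$, $\alpha\in\N^k$, satisfies \eqref{small}, then $v$ vanishes near $y$.
\end{lemma}
\pf Take a small neighbourhood $U$ of $y$ in $\T^k$, at positive distance from the support of $u$, on which $\delta\leqslant\del\rho/\del\theta_j\leqslant1/\delta$ for some $\delta>0$. Let $\psi$ be a test function in $U$, and let $m$ be the order of $v$. Choose a test function $b$ on $(1,2)$ with integral $1$, whose moments of orders $1,\ldots,m$ vanish, and put
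\[
\eta(t)=\int e^{i\tau t}b(\tau)\,d\tau, \qquad \psi_R=\psi\cdot\eta(R\rho).
\]
By (F1), $v(\psi_R)=v(\psi)$. As $\eta$ decreases rapidly and $d\rho\neq0$, we have $\|\psi_R\|_{L^2}=O(R^{-1/2})$.

If $\alpha\in\mathbb Z^k$ and $\alpha/R\notin[\delta/2,4/\delta]^k$, then for $1\leqslant\tau\leqslant2$ the gradient of $R\tau\rho-\alpha\cdot\theta$ on $U$ is bounded below by a positive constant times $R+|\alpha|$. Integration by parts shows that for these $\alpha$ the Fourier coefficient $\hat\psi_R(\alpha)$ is $O((R+|\alpha|)^{-N})$, for every $N$. Let $\kappa$ be a test function on $(0,\infty)$ equal to $1$ on $[\delta/2,4/\delta]$, put $\Lambda_R(\zeta)=\sum_l\kappa(l/R)\zeta^l$, and define the polynomial
\[
g_R(z)=\sum_\alpha\hat\psi_R(\alpha)\prod_j\kappa(\alpha_j/R)\,z^\alpha
=\int_{\T^k}\psi_R(\theta)\prod_j\Lambda_R(z_je^{-i\theta_j})\,\frac{d\theta}{(2\pi)^k}.
\]
Then $g_R-\psi_R\to0$ in $\Cinf(\T^k)$, and hence $v(g_R)\to v(\psi)$.

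Summation by parts gives $(1-\zeta)^N\Lambda_R(\zeta)=O(R^{1-N})$ on $|\zeta|\leqslant1+1/R$, for every $N\geqslant0$. If $R$ is large, $z$ is within $1/R$ of the support of $u$, and $\theta\in U$, then $\max_j|1-z_je^{-i\theta_j}|$ is bounded away from $0$. So $g_R=O(R^{k-N})$ at these $z$, for every $N$. Cauchy's estimates and a cutoff at the scale $1/R$ cost only a fixed power of $R$, and therefore $u(g_R)\to0$.

Finally, $g_R$ has degree $O(R)$, and its coefficients have $\ell^2$ norm $O(R^{-1/2})$. By \eqref{small} and the Cauchy-Schwarz inequality, $v(g_R)+u(g_R)\to0$. Thus $v(\psi)=0$. \eop

\begin{proposition}
If a sequence $f$ on $\N^n$ satisfies \eqref{small}, and its annihilator is a prime ideal $\gp$, then the variety $V$ of $\gp$ meets $\D^n$.
\end{proposition}
\pf Suppose not, and take $h,G_J,h_J$ from Lemma 3.2. Call a compact semialgebraic set $S\subset V\cap\Dbar^n$ a carrier if, for some $a\notin\gp$, $af$ is the moment sequence of a distribution $u$ supported in $S$. By Lemma 3.1, $V\cap\Dbar^n$ is a carrier. We claim that if $S$ is a carrier, then so is $S'=\{x\in S \mid x_J\notin G_J\}$, for any $J$.

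The set $S'$ is compact by Lemma 3.2(i). By (F5), $u=u'+u''$, where $u'$ is supported in $S'$, and $u''$ in $\{x\in S \mid x_J\in\cl(G_J)\}$. Let $m$ be the order of $u''$. Fix a monomial $z^\beta$ in the variables not in $J$, and define distributions on $\C^J$ and on $\T^J$ by
\[
u_\beta(\phi)=u'(\phi(z_J)z^\beta), \qquad v_\beta(\psi)=u''(\tilde\psi(z_J)z^\beta),
\]
where $\tilde\psi$ is the extension of $\psi$ given, in the coordinates $z_j=e^{s_j+i\theta_j}$, by
\[
\tilde\psi=\sum_{|\gamma|\leqslant m}\frac{(-is)^\gamma}{\gamma!}\,\del_\theta^\gamma\psi(\theta).
\]
The support of $u_\beta$ lies in $\Dbar^J\setminus G_J$. The distribution $v_\beta$ is supported in $\cl(G_J)$, and has order at most $2m$. If $\psi$ is the restriction of $g\in\C[z_J]$, then $\tilde\psi$ is the Taylor polynomial of $g$ in $s$, so that $v_\beta(g)=u''(gz^\beta)$ by (F1).

The sequence $v_\beta(z_J^\alpha)+u_\beta(z_J^\alpha)$ is thus obtained from $af$ by fixing the coordinates outside $J$, and it satisfies \eqref{small}. By Lemma 3.3, $v_\beta$ vanishes near every point of $G_J$. By Lemma 3.2(ii) and (F1), $h_J^{2m+1}v_\beta=0$. This holds for all $\beta$, so all the moments of $h_J^{2m+1}u''$ vanish. Hence $h_J^{2m+1}af$ is the moment sequence of $h_J^{2m+1}u'$, and the claim follows.

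Apply the claim to each $J$ in turn. By Lemma 3.2(iii), we arrive at a carrier on which $h$ vanishes. Then (F1) gives $h^Naf=0$ for some $N$ and some $a\notin\gp$. This is impossible, as $h^Na\notin\gp$. \eop

\noindent Remark 3.1: For $f\in\ell^2$, this proposition follows by duality from the theorem of \cite{dp} that a polynomial ideal without zeros in $\D^n$ is dense in the Hardy space. The use of Krull's theorem below follows Douglas-Paulsen-Sah-Yan \cite{dpsy}.

\begin{theorem}
Let $1\leqslant p\leqslant\infty$, and let $\F$ be $\Lp$ on $\R^n$ or $\ell^p$ on $\N^n$. Every system in $\F$ has the achievability property if and only if
\begin{equation}\label{range}
p<\infty \quad\text{and}\quad (n-1)p\leqslant2n .
\end{equation}
If \eqref{range} fails, there is a system $B$ with $k_w=k_c=2$, and a system between $\iota_w^{-1}(B)$ and $\pi_w(B)$, which is achieved by no controller.
\end{theorem}
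\pf Assume \eqref{range}. Then every $f\in\F$ satisfies \eqref{small}, with an integral in place of the sum on $\R^n$. To see this we may suppose that $p\geqslant2$. By H\"older's inequality, the part of the sum over $R_0<|\alpha|\leqslant R$ is at most $CR^{n(1-2/p)}$ times the square of the $p$-norm of $f$ on $|\alpha|>R_0$. Here $n(1-2/p)\leqslant1$, and this norm tends to $0$ as $R_0\to\infty$.

Let $\F=\Lp$, and let $af=0$ with $a\neq0$. Then $\hat f$ is supported in a proper real algebraic subset of $\R^n$. This set has a finite decreasing filtration by closed sets, whose successive differences are submanifolds of positive codimension. Applying (F2) to them in turn gives $f=0$. So $\F$ is torsion free, and Corollary 2.2 applies.

Let $\F=\ell^p$. We verify (d) of Theorem 2.2. By Proposition 3.1, an associated prime $\gp$ is contained in the maximal ideal $\gm$ of a point $\lambda\in\D^n$. Let $\gq$ be $\gp$-primary, and $y\notin\gq$. No element of $1+\gm$ is a zero divisor on $A/\gq$, so by Krull's theorem $y\notin\gq+\gm^j$ for some $j$. Let $\omega$ be a linear functional on $A$ vanishing on $\gq+\gm^j$ but not on $y$, and let $f(\alpha)=\omega(z^\alpha)$. As $\omega$ is a combination of derivatives at $\lambda$, the sequence $f$ decays exponentially. It lies in $\ker_\F(\gq)$, and $(yf)(0)\neq0$. Thus $\gq$ is closed.
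\smallskip

Now assume that \eqref{range} fails. We find a nonzero $a\in A$ such that, with $r=n+2$,
\begin{equation}\label{stop}
\ker_\F(a)\neq0 \quad\text{and}\quad \ker_\F(a^{r+1})=\ker_\F(a^r).
\end{equation}
Then $a^r$ is in the closure of $(a^{r+1})$, whereas $((a^{r+1}):a^r)=(a)$ has nonzero kernel. By the proof of (b) $\Rightarrow$ (c), no controller for the system $c_1=a^{r+1}w_1$, $c_2=w_2$ achieves the system $w_2=a^rw_1$.

On $\R^n$, take $a=\Delta+1$. The Fourier transform of the surface measure of the unit sphere is annihilated by $a$, and lies in $\Lp$ by (F6); for $n=1$ it is $2\cos x$, and $p=\infty$. Every $f\in\Lp$ is bounded, so $\hat f$ has order at most $n+1$. If $a^{r+1}f=0$, then $\hat f$ is supported on the sphere, and $a^rf=0$ by (F1).

On $\N^n$, let $b(\zeta)=(2\zeta-1)/(2-\zeta)$ and $\Theta=\prod_jb(z_j)$, and take $a=(1+\Theta)\prod_j(2-z_j)$. Absolutely summable power series act on $\ell^p$, and the $2-z_j$ act invertibly. On $\T$ we have $|b^l|=1$ and $(b^l)'=O(l)$, so the coefficients of $b^l$ have $\ell^1$ norm $O(l)$. Hence $\|\Theta^lf\|=O(l^n)$ for $f\in\ell^p$. If $(1+\Theta)^{j+1}f=0$ and $(1+\Theta)^jf\neq0$, then the binomial expansion of $(1-(1+\Theta))^lf$ shows that $\|\Theta^lf\|$ grows like $l^j$. So $j\leqslant n$, which gives the equality in \eqref{stop}.

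It remains to find a nonzero solution of $a$. If $n=1$, then $a=z+1$ and $p=\infty$, and we take $(-1)^\alpha$. Let $n\geqslant2$. We have $b(e^{i\theta})=e^{i\varphi(\theta)}$, where $\varphi(0)=0$, $\varphi(\pi)=\pi$, and $\varphi'(\theta)=3/(5-4\cos\theta)$. So $a$ vanishes on the nonempty hypersurface $\sum_j\varphi(\theta_j)=\pi$ of $(0,\pi)^n\subset\T^n$. Its Gaussian curvature does not vanish, because $\varphi''<0$ on $(0,\pi)$. Take a nonzero, nonnegative, smooth and compactly supported density on it. Its moment sequence is nonzero, is annihilated by $a$, and lies in $\ell^p$ by (F6). \eop

\section{control of summable electro-magnetic fields}

We apply Theorem 2.1 to the example of \cite[Section 3]{sh}. Let $A=\C[\del_x,\del_y,\del_z,\del_t]$. With the speed of light equal to $1$, let $P\subset A^{10}$ be generated by the Maxwell equations
\[
\nabla\cdot{\bf E}=4\pi\rho,\qquad \nabla\cdot{\bf B}=0,\qquad
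\del_t{\bf B}=-\nabla\times{\bf E},\qquad \del_t{\bf E}=\nabla\times{\bf B}-4\pi{\bf J},
\]
with $w=({\bf E},{\bf B})$ and $c=(\rho,{\bf J})$. The module $Q=\pi_w(P)$ is generated by the vacuum equations. The fields determine the sources, so $\iota_c^{-1}(\ker_\F(P))=0$. Let $W=\del_t^2-\Delta$ be the wave operator, where $\Delta$ is now the Laplacian in space.

\begin{proposition}
The module $Q$ is adequate for a signal space $\F$ if and only if either $\ker_\F(W)=0$, or the ideal $(W)$ is closed.
\end{proposition}
\pf Let $A'=\C[\del_x,\del_y,\del_z]$. The six curl equations in vacuum have the form $\del_tw=Dw$, with $D$ a matrix over $A'$. The quotient of $A^6$ by them is $A'^6$, on which $\del_t$ acts through $D$. The two divergence laws are annihilated by this action, as the divergence of a curl is $0$. So $A^6/Q$ is isomorphic over $A'$ to two copies of $A'^3/A'(\del_x,\del_y,\del_z)$, and is torsion free over $A'$. It is annihilated by $W$, since ${\sf curl\,curl}={\sf grad\,div}-\Delta$. Every nonzero element $a_0+a_1\del_t$ of the domain $A/(W)$, with $a_0,a_1\in A'$, divides the nonzero element $a_0^2-a_1^2\Delta$ of $A'$. Hence $A^6/Q$ is torsion free over $A/(W)$, and $(Q:y)=(W)$ for every $y\notin Q$.

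Thus $Q$ is adequate if and only if $\ker_\F(W)=0$ or $Q$ is closed. If $a\in\overline{(W)}\setminus(W)$, then $ae_1\in\overline Q\setminus Q$. Conversely, let $(W)$ be closed, and $y\notin Q$. A finitely generated torsion free module over a domain embeds in a free module, so there is a map $\phi:A^6/Q\to A/(W)$ with $\phi(y)\neq0$. As at the end of the proof of Theorem 2.2, $y\notin\overline Q$. \eop

\begin{corollary}
Let $\F=\Lp$ on $\R^4$, $1\leqslant p\leqslant\infty$. A subsystem of the fields $\pi_w(\ker_\F(P))$ can be achieved by laws on $\rho$ and ${\bf J}$ if and only if it contains the vacuum solutions in $\F$. The only controller that achieves it is the canonical one.
\end{corollary}
\pf By Lemma 2.1 and Theorem 2.1, it suffices to show that $Q$ is adequate. Suppose that $\ker_\F(W)\neq0$. Then it contains an $f$ such that the support of $\hat f$ includes a nonzero point of the light cone: for $p<\infty$ because $\F$ contains no nonzero polynomial, and for $p=\infty$ because it contains plane waves. The kernel is stable under spatial rotations and under scaling by nonzero real numbers, and these act transitively on the nonzero points of the cone. So the symbol of an element of $\overline{(W)}$ vanishes on the whole cone, and the element is a multiple of $W$. Proposition 4.1 now applies. \eop

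As an example, let $p\leqslant8/3$. Then $\Lp$ is torsion free, there is no nonzero vacuum solution, and every subsystem of the fields is achievable. Since $W{\bf B}=4\pi\nabla\times{\bf J}$, the subsystem ${\bf B}=0$ is achieved by the law $\nabla\times{\bf J}=0$. Among bounded fields no controller achieves it, because it excludes the plane waves.

\end{document}
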